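# Topological obstructions to Jacobian-free continuous method models for solving general variational inequality problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Xu and Ou proved that a Jacobian-free continuous method model for general variational inequalities in $\mathbb R^n$ is exponentially stable if $F$ is $G$-strongly monotone and $G+\beta F$ is strongly monotone with a continuous symmetric Jacobian. We ask whether any Jacobian-free model is stable under the first condition alone. We allow every autonomous model on a Euclidean state space, with continuous right-hand side and unique forward trajectories, that evaluates $F$ and $G$ at $k$ points at each instant. For $n\ge18$, we prove that global asymptotic stability on the class of affine problems with condition number one already forces $k\ge\sqrt n/4$, however many state variables are used. The obstruction is a power of the element $\beta_1$ in the stable homotopy groups of spheres. For $n\ge3$, we also prove that no single continuously differentiable model, with any finite $k$, is globally asymptotically and locally exponentially stable on all smooth $G$-strongly monotone problems. In the other direction, $k=n+1$ suffices when the mappings and their Jacobians are Lipschitz and the constants are known.

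**KEYWORDS:** general variational inequality, continuous method model, global stability, lower bound, stable homotopy

**MSC2020:** 65K15 90C33 93D20 55Q45

## INTRODUCTION

This paper deals with the general variational inequality problem GVI$(F,G,X)$ [1], which asks for a point $x^*\in\mathbb R^n$ satisfying

$$G(x^*)\in X,\qquad (y-G(x^*))^{\mathrm T}F(x^*)\ge0\quad\forall y\in X.\tag{1}$$

Here $F,G:\mathbb R^n\to\mathbb R^n$ are continuous and $X$ is nonempty, closed and convex. The natural regularity condition is that $F$ be *$G$-strongly monotone*: for some $\omega>0$,

$$[F(x)-F(x')]^{\mathrm T}[G(x)-G(x')]\ge\omega\|x-x'\|^2\quad\forall x,x'.\tag{2}$$

A continuous method, or neural network, solves (1) by following a differential equation whose equilibrium encodes $x^*$ and attracts every initial state [2]. Building on Xia and Wang [3], Ou and Lin [4] studied the model

$$\frac{dx}{dt}=-E(x),\qquad E(x)=G(x)-P_X[G(x)-\beta F(x)],\quad\beta>0,\tag{3}$$

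where $P_X$ is the projection onto $X$. One of their aims was to dispense with matrix information. Xu and Ou [5] showed that (3) is exponentially stable if (2) holds at $x^*$ and, in addition, $H=G+\beta F$ is strongly monotone with a continuous symmetric Jacobian. Recent second- and third-order models [6, 7] also add an ordinary strong monotonicity assumption to (2). For nonlinear equations, such assumptions can be avoided by putting the Jacobian into the model [8].

The example $F(x)=G(x)=-x$, $X=\mathbb R^n$, shows that (2) is not enough for (3). However, a model may have extra neurons, higher order, nonlinear gains, or several nested evaluations of $F$ and $G$. Can any Jacobian-free design be stable under (2) alone?

We call each evaluation of $(F,G)$ in a model a *copy*. For autonomous models with Euclidean state space, continuous right-hand side and unique forward trajectories, we prove the following.

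- For $n\ge18$, a model that is globally asymptotically stable on all affine problems of condition number one needs at least $\sqrt n/4$ copies (Theorem 1 and Corollary 1). Hence no design with a fixed number of copies works in every dimension.
- If the model also leaves one ball invariant for all the test problems (5) below, it needs at least $n-1$ copies (Theorem 2).
- For $n\ge3$, no single $C^1$ model, with any number of copies, is globally asymptotically and locally exponentially stable on all smooth problems satisfying (2) (Theorem 3).

For comparison, the elementary Theorem 4 gives stable models that use a Jacobian, known smoothness constants, or strong monotonicity of $H$.

These results do not follow from oracle lower bounds such as [9]. Those limit the total number of evaluations, whereas a trajectory evaluates $F$ at infinitely many points, and Theorem 1 assumes no rate. The closest precedents that we know are the topological obstructions to feedback stabilization of Brockett [10] and Coron [11], and Kvalheim's work on homotopies and families of stable vector fields [12, 13]. Our proof uses Krasnosel'skii's translation homotopy [14], Dold's fibrewise index [15], and a variant of Miller's filtration of Stiefel manifolds [16]. Lemma 4 is a form of a known property of iterated circle transfers (compare [17]). The new step is to show that a model with few copies would force such an iterated transfer to vanish.

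## MAIN RESULT

We begin with the definitions and lemmas needed for the lower bounds.

**Definition 1** A *model with $k\ge1$ copies* consists of an integer $m$ and continuous maps $\xi_1,\dots,\xi_k,\Phi,\Pi$. On GVI$(F,G,X)$, its state $s\in\mathbb R^m$ evolves by

$$x_i=\xi_i(s,y_1,\dots,y_{i-1}),\qquad y_i=(F(x_i),G(x_i)),\qquad\frac{ds}{dt}=\Phi(s,y_1,\dots,y_k),\tag{4}$$

and its *output* is $\Pi(s,y_1,\dots,y_k)\in\mathbb R^n$. The maps may depend in any way on $n$ and $X$, but not on $F$ and $G$.

**Definition 2** A model is *well posed* on a problem if every initial state has a unique forward trajectory, defined for all $t\ge0$. It *solves* the problem if, in addition, it has a globally asymptotically stable equilibrium $s^*$ with output $x^*$. It solves the problem *exponentially* if moreover $\|s(t)-s^*\|\le c_2e^{-c_1t}\|s(0)-s^*\|$ for some $c_1,c_2>0$ and all $s(0)$ near $s^*$.

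Fix $c\in X$. If $G=F+c$, then taking $y=c$ shows that (1) is equivalent to $F(x^*)=0$. For such problems we simply write $y_i=F(x_i)$. Our *test problems* are

$$F(x)=A(x-x^*),\qquad G=F+c,\qquad A\in SO(n),\quad\|x^*\|\le1.\tag{5}$$

They satisfy (2) with $\omega=1$, and $F$ and $G$ have Lipschitz constant one.

Below, $\Theta$ denotes a finite CW complex and $\Theta_+$ is $\Theta$ with a disjoint base point. We write $\pi^0(\Theta)$ for the commutative ring of stable homotopy classes of maps $\Theta_+\to S^0$.

**Definition 3** (compare [15]) Let $g:\Theta\times\mathbb R^N\to\mathbb R^N$ be continuous with compact zero set. After multiplication by a suitable positive continuous function, $g$ is proper and so defines a map $\Theta_+\wedge S^N\to S^N$. Its stable class is the *index* $\operatorname{ind}(g)\in\pi^0(\Theta)$. For a family $A$ of invertible matrices over $\Theta$, we write $J(A)$ for the index of $z\mapsto Az$.

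The index does not depend on the positive function. It is invariant under homotopies with compact zero set, and is multiplicative for Cartesian products of maps. It is the Brouwer degree when $\Theta$ is a point. Also, $J(AA')=J(A)J(A')$.

For an odd prime $p$, put

$$q=2p-2,\qquad d=p(p-1),\qquad B=\Sigma(\mathbb{CP}^{d-1}_+).$$

Let $\rho:B\to U(d)$ be the reflection map $\rho(z,\ell)=I+(z-1)P_\ell$, where $|z|=1$ and $P_\ell$ is the orthogonal projection onto the line $\ell$. Put $\tau=J(\rho)-1$.

**Lemma 1** [4] If $x^*$ solves (1), then for all $x$,

$$[H(x)-H(x^*)]^{\mathrm T}E(x)\ge\|E(x)\|^2+\beta[F(x)-F(x^*)]^{\mathrm T}[G(x)-G(x^*)].$$

**Lemma 2** The following facts hold, with spectra localized at $p$.

(i) [18; 19, Section 4.4] For $0<j<(p+1)q-3$, the stable group $\pi_j(S^0)$ is zero unless $j\equiv-1\pmod q$ or $j=pq-2$. There is $\beta_1\in\pi_{pq-2}(S^0)$ with $\beta_1^{(p-1)/2}\ne0$.

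(ii) [19, Section 4.1] The Brown–Peterson spectrum $BP$ is connective and of finite type, its unit $S^0\to BP$ generates $H_0$, and $\pi_j(BP)=0$ unless $q\mid j$. For $0\le j<(p+1)q$, the space $H^j(BP;\mathbb F_p)$ has dimension one if $q\mid j$ and is zero otherwise.

(iii) [20] The space $B$ has a stable wedge summand $K$ with one cell in each of the dimensions $q-1,2q-1,\dots,pq-1$ and no other cells.

(iv) [21, Chapter IV] If $\zeta$ is the vector bundle over $\Sigma B$ with clutching map $\rho$, then $c_j(\zeta)$ generates $H^{2j}(\Sigma B;\mathbb Z)$ for $1\le j\le d$.

(v) [22] For a smooth bundle $M'\to M$ of closed manifolds with fibre Euler characteristic $\chi$, there is a stable map $M_+\to M'_+$ whose composite with the projection induces multiplication by $\chi$ on homology. If $p\nmid\chi$, this composite is therefore an equivalence.

Stably, $B$ is the fibre of the collapse $B_+\to S^0$. Let $\kappa:K\to B\to B_+$ be the resulting inclusion, and put $\theta=\tau\circ\kappa:K\to S^0$.

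**Lemma 3** *Let $f:\Theta\times\mathbb R^m\to\mathbb R^m$ be a continuous family of vector fields with unique forward trajectories defined for all $t\ge0$. Suppose that every trajectory of every member satisfies $\limsup_{t\to\infty}\|s(t)\|\le R$. Then $\operatorname{ind}(f)=(-1)^m$.*

*Proof*: By uniqueness, the flow $\varphi_t(s)$ is jointly continuous in $t$, $s$ and the parameter [23, Theorem II.3.2]. Every trajectory starting in $\|s\|\le R+1$ lies in $\|s\|<R+1$ at some time $t\ge1$. By compactness, these times can be chosen at most $T_0$, for some $T_0$.

Iterating, we see that all such trajectories remain in the compact set that they sweep out during $[0,T_0]$. Choose $R'$ so that this set lies in $\|s\|<R'$. By compactness again, there is $T>0$ such that every trajectory starting on $\|s\|=R'$ meets $\|s\|<R+1$ by time $T$. Hence $\|\varphi_T(s)\|<R'$ whenever $\|s\|=R'$.

The maps $g_t(s)=\int_0^1f(\varphi_{\lambda t}(s))\,d\lambda$, $0\le t\le T$, join $f$ to $(\varphi_T(s)-s)/T$. Their zeros are equilibria or periodic points, and so lie in $\|s\|\le R$.

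Let $r$ be the radial retraction onto $\|s\|\le R'$. Deforming the argument $s$ linearly to $r(s)$ does not change the zeros of $g_T$. Finally, the zeros of $\lambda\varphi_T(r(s))-r(s)$, $0\le\lambda\le1$, lie in $\|s\|<R'$. Thus $\operatorname{ind}(f)=\operatorname{ind}(-r)=(-1)^m$. $\square$

**Lemma 4** *The smash power $\theta^{\wedge j}:K^{\wedge j}\to S^0$ is nonzero for $1\le j\le p-1$.*

*Proof*: Cutting $\Sigma B$ into two cones presents the Thom space of $\zeta$ as the double mapping cylinder of two maps $B_+\wedge S^{2d}\to S^{2d}$, the projection and the action of $\rho$. Its $2d$-fold desuspension is therefore the cone of $\tau:B\to S^0$.

Let $u$ be the mod $p$ Thom class. By the splitting principle, the Steenrod powers satisfy $\mathcal P^iu=w_iu$, where $w_i$ is the $i$th elementary symmetric function of the $(p-1)$th powers of the Chern roots. The reduced integral cohomology of $\Sigma B$ is torsion free and has zero products. Newton's identities thus give $iw_i=\pm i(p-1)c_{i(p-1)}(\zeta)$, and so

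$$w_i=\pm(p-1)c_{i(p-1)}(\zeta).$$

By Lemma 2(iv), $\mathcal P^iu\ne0$ for $1\le i\le p$.

Let $C$ be the cone of $\theta$. It has cells in dimensions $0,q,\dots,pq$. By the preceding calculation, its mod $p$ cohomology is generated over the Steenrod algebra by the bottom class.

The unit $S^0\to BP$ extends over $C$, because $BP$ has no odd homotopy. The extension is surjective on mod $p$ cohomology. By Lemma 2(ii) it is bijective in degrees below $(p+1)q$, so its cone is $((p+1)q-1)$-connected. Consequently,

$$\pi_{pq-2}(C)=\pi_{pq-2}(BP)=0,\qquad\pi_{pq-2}(K\wedge C)=\pi_{pq-2}(K\wedge BP)=0.$$

The last equality holds because $K$ has only odd cells.

The first vanishing lifts $\beta_1$ through $\theta$. The second lifts it further through $1\wedge\theta:K\wedge K\to K$. Hence the nonzero element $\beta_1^{(p-1)/2}$ factors through $\theta^{\wedge(p-1)}$. This power and all lower ones are therefore nonzero. $\square$

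We next describe what $k$ evaluations can reveal about a unitary matrix. Put $D=k+d$ and

$$\mathcal C=\{(\mathbf x,\mathbf u)\in\mathbb C^{D\times k}\times\mathbb C^{D\times k}:\ \mathbf x^{\mathrm H}\mathbf x=\mathbf u^{\mathrm H}\mathbf u\}.$$

This is exactly the set of pairs $(\mathbf x,A\mathbf x)$ with $A\in U(D)$. The subgroup $U(d)$ acts on $\mathcal C$ through the last $d$ rows of $\mathbf u$. Write

$$Q=(\mathbf x^{\mathrm H}\mathbf x)^{1/2},\qquad\mathbf u=\begin{pmatrix}Q+Z\\Z'\end{pmatrix},\qquad Z\in\mathbb C^{k\times k}.$$

Let $\mathrm{Gr}_a$ be the Grassmannian of $a$-dimensional subspaces of $\mathbb C^k$.

**Lemma 5** *The part of $\mathcal C$ where $\operatorname{rank}Z=a$ is homeomorphic to the space of quadruples $(\mathbf x,V,\Omega,\Lambda)$ in which $V\in\mathrm{Gr}_a$, $\operatorname{rank}(P_VQ)=a$, $\Omega$ is a skew-Hermitian operator on $V$, and $\Lambda\in\operatorname{Hom}(V,\mathbb C^d)$. An element $A\in U(d)$ replaces $\Lambda$ by $A\Lambda$ and fixes the other coordinates.*

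*Proof*: The equation of $\mathcal C$ is

$$QZ+Z^{\mathrm H}Q+Z^{\mathrm H}Z+Z'^{\mathrm H}Z'=0.\tag{6}$$

If $Zv=0$, then (6) gives first $Z'v=0$ and then $Z^{\mathrm H}Qv=0$. So, with $V$ the range of $Z$, there are unique linear maps $\Lambda:V\to\mathbb C^d$ and $M:V\to V$ such that $Z'=\Lambda Z$ and $P_VQ=MZ$. They vary continuously while the rank is constant. Equation (6) becomes $M+M^{\mathrm H}+I+\Lambda^{\mathrm H}\Lambda=0$, that is,

$$M=\Omega-\tfrac12(I+\Lambda^{\mathrm H}\Lambda)$$

with $\Omega$ skew-Hermitian.

Conversely, given a quadruple, this formula defines an invertible $M$. Then $Z=M^{-1}P_VQ$ has range $V$ and, with $Z'=\Lambda Z$, satisfies (6). The two constructions are continuous and mutually inverse. The action fixes $\mathbf x$ and $Z$ and sends $Z'$ to $AZ'$, which gives the last assertion. $\square$

For $l\ge0$, let $Y$ be the one-point compactification of $\mathcal C\times\mathbb R^l$, and let $N=2Dk+l$. Define $\iota:S^N\to Y$ by $\iota(\mathbf x,w)=(\mathbf x,\mathbf x,w)$. A family $A:\Theta\to U(d)$ acts by a map $T(A):\Theta_+\wedge Y\to Y$.

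**Lemma 6** *Let $1\le k\le p-2$ and $\epsilon=\pm1$. There is no pointed map $\psi:Y\to S^N$ such that*

$$\psi\,T(A)\,\iota=\epsilon J(A)^{-1}\quad\text{in }\pi^0(\Theta)\tag{7}$$

*for all $\Theta$ and all $A:\Theta\to U(d)$.*

*Proof*: We work stably and localize at $p$. Let $Y_a\subset Y$ consist of the base point and the points with $\operatorname{rank}Z\le a$. Then $Y_{-1}$ is a point and $Y_k=Y$. These invariant sets are compact and semialgebraic, so they are subcomplexes of a triangulation of $Y$. Consider

$$W_a=T(\rho)-J(\rho)^a\wedge1:\ B_+\wedge Y\to Y,\qquad0\le a\le k.$$

The same formula defines compatible stable maps on every $Y_j$ and every $Y_j/Y_{j-1}$. We claim that

$$W_a\circ(\kappa\wedge1)\ \text{ is zero on }\ K\wedge(Y_a/Y_{a-1}).\tag{8}$$

For $V\in\mathrm{Gr}_a$, let $\rho_V$ be the unitary operator on $\mathbb C^{d\times k}$ given by

$$\rho_V(\Lambda')=\rho\Lambda'P_V+\Lambda'(I-P_V).$$

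Use Lemma 5 and suspend by $\mathbb C^{d\times k}=\operatorname{Hom}(V,\mathbb C^d)\oplus\operatorname{Hom}(V^\perp,\mathbb C^d)$. Then $T(\rho)$ acts on $Y_a/Y_{a-1}$ by $(\Lambda,\Lambda')\mapsto(\rho\Lambda,\Lambda')$. Conjugation by rotations of the two copies of $\operatorname{Hom}(V,\mathbb C^d)$ deforms this to $(\Lambda,\Lambda')\mapsto(\Lambda,\rho_V\Lambda')$. The deformation is fibrewise unitary, hence proper.

Thus $W_a$ acts on the quotient as multiplication, through the coordinate $V$, by

$$J(\rho_V)-J(\rho)^a\in\pi^0(B\times\mathrm{Gr}_a).\tag{9}$$

It suffices to show that (9) vanishes on $K\wedge(\mathrm{Gr}_a)_+$. The full flag manifold of $\mathbb C^k$ fibres over $\mathrm{Gr}_a$ with fibre Euler characteristic $a!(k-a)!$, which is prime to $p$. By Lemma 2(v), we may pull back to the flag manifold. There $V$ is an orthogonal sum of lines $\ell_1,\dots,\ell_a$, and $J(\rho_V)=\prod_iJ(\rho_{\ell_i})$.

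Since $B$ is a suspension, its reduced diagonal is null-homotopic. So any two classes that vanish over the base point of $B$ have product zero. Hence (9) pulls back to

$$\sum_{i=1}^a\,[J(\rho_{\ell_i})-J(\rho)].$$

Each summand comes from a class on $B\times\mathbb{CP}^{k-1}$ that vanishes on $B\times\{\mathrm{pt}\}$. Its restriction along $\kappa$ therefore factors through a map $K\wedge\mathbb{CP}^{k-1}\to S^0$.

The cells of $K\wedge\mathbb{CP}^{k-1}$ have dimensions $iq-1+2j$, where $1\le i\le p$ and $1\le j\le k-1\le p-3$. These numbers are odd, less than $(p+1)q-3$, and not congruent to $-1$ modulo $q$. By Lemma 2(i), every such map is zero. This proves (8).

By (8), the map $W_a\circ(\kappa\wedge1):K\wedge Y_a\to Y_a$ lifts to $Y_{a-1}$. Form the composite

$$W=W_0\circ(1\wedge W_1)\circ\cdots\circ(1\wedge W_k):\ (B^{k+1})_+\wedge Y\to Y.$$

Its restriction to $K^{\wedge(k+1)}\wedge Y$ factors through $Y_{-1}$, and hence is zero.

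Now suppose that (7) holds. Let $\rho_a$ and $\tau_a$ be the pullbacks of $\rho$ and $\tau$ from the $a$th factor of $B^{k+1}$. As a family of stable self-maps of $Y$,

$$W=\prod_{a=0}^k\,[T(\rho_a)-J(\rho_a)^a].$$

Expand this product, use $T(A)T(A')=T(AA')$, and apply (7) to each term. Since $\tau_a^2=0$, we obtain

$$\psi W\iota=\epsilon\prod_{a=0}^k\,[J(\rho_a)^{-1}-J(\rho_a)^a]=\epsilon(-1)^{k+1}(k+1)!\,\tau_0\tau_1\cdots\tau_k.$$

Restriction to $K^{\wedge(k+1)}$ gives $(k+1)!\,\theta^{\wedge(k+1)}=0$. As $k+1\le p-1$, the factorial is a unit, and this contradicts Lemma 4. $\square$

We can now prove the main theorem.

**Theorem 1** *Let $p$ be an odd prime, let $n\ge2p^2$, and let $X\subset\mathbb R^n$ be any nonempty closed convex set. Consider a model with $k\le p-2$ copies and any number of state variables. Assume that:*

(a) *it is well posed on every test problem* (5);

(b) *there is $R$ such that $\limsup_{t\to\infty}\|s(t)\|\le R$ for all test problems and all initial states.*

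*Then, for some test problem, the model has an equilibrium whose output is at distance at least $1$ from $x^*$.*

*Proof*: Suppose instead that, for all test problems,

$$\|\Pi-x^*\|<1\quad\text{at every equilibrium.}\tag{10}$$

Since $2D\le2p^2-4<n$, we may write $\mathbb R^n=\mathbb C^D\oplus\mathbb R^{n-2D}$ and regard $U(D)$ as a subgroup of $SO(n)$.

For $A\in U(D)$ and $\|b\|\le1$, consider the test problem $F(x)=Ax+b$, for which $x^*=-A^{-1}b$. Treat the evaluation points and $b$ as independent variables. Put $y_i=Ax_i+b$ and $y=(y_1,\dots,y_k)$, and define

$$g_A(s,x_1,\dots,x_k,b)=\Big(\Phi(s,y),\ \big(x_i-\xi_i(s,y_1,\dots,y_{i-1})\big)_{i=1}^k,\ \Pi(s,y)\Big).$$

We compute the index of this family on the domain $\|b\|<1$, identifying this open ball radially with $\mathbb R^n$. The domain and the range then both have dimension $N=m+nk+n$.

First, replace $\Pi$ by $(1-\lambda)\Pi+\lambda x^*$, $0\le\lambda\le1$. At a zero, $s$ is an equilibrium. So $\|s\|\le R$, and the $x_i$ are bounded by continuity. Moreover, $x^*=(1-\lambda)(x^*-\Pi)$, so (10) excludes zeros with $\|b\|=1$. Thus this homotopy has compact zero set. It makes the last component $-A^{-1}b$.

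Let $\hat x_i(A,s)$, $\hat y_i(A,s)$ and $f_A(s)$ be the points, responses and vector field produced by (4) on the problem $F(x)=Ax$. Next, replace $y_i$ by $(1-\lambda)y_i+\lambda\hat y_i$. At a zero we have $b=0$, then $x_i=\hat x_i$ by induction on $i$, and then $f_A(s)=0$. So the zero set does not change, and we reach the map

$$\big(f_A(s),\ (x_i-\hat x_i(A,s))_{i=1}^k,\ -A^{-1}b\big).$$

Finally, scale the $\hat x_i$ to zero. Lemma 3 and multiplicativity give

$$\operatorname{ind}(g_A)=(-1)^{m+n}J(A)^{-1}.\tag{11}$$

Let $\mathbf x\in\mathbb C^{D\times k}$ collect the $\mathbb C^D$-components of the $x_i$, and let $w\in\mathbb R^l$ collect all the other variables. The matrix $A$ enters $g_A$ only through $A\mathbf x$. Hence

$$g_A(\mathbf x,w)=\Psi(\mathbf x,A\mathbf x,w)$$

for a continuous map $\Psi:\mathcal C\times\mathbb R^l\to\mathbb R^N$.

The map $(A,\mathbf x,w)\mapsto(\mathbf x,A\mathbf x,w)$, with $A\in U(D)$, is proper and onto $\mathcal C\times\mathbb R^l$. So $\Psi$ has compact zero set. After multiplication by a positive function it is proper, and defines a map $\psi:Y\to S^N$. By (11), $\psi$ satisfies (7), contrary to Lemma 6. $\square$

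**Corollary 1** *A model that solves every test problem has $k\ge p-1$ for each odd prime $p$ with $2p^2\le n$. In particular, $k\ge\sqrt n/4$ for $n\ge18$, and $k\ge(1-o(1))\sqrt{n/2}$ as $n\to\infty$.*

*Proof*: Each test problem has exactly one equilibrium. By Lemma 3 with $\Theta$ a point, the vector field has nonzero degree on the unit ball around that equilibrium. Hence the equilibria of nearby test problems lie in the same ball. Compactness of the family (5) now gives condition (b), and Theorem 1 gives $k\ge p-1$.

Take the largest admissible $p$. Bertrand's postulate gives $\sqrt n<\sqrt2(2p-1)\le4(p-1)$. The last assertion follows from the prime number theorem. $\square$

**Remark 1** The constant output $0$ has error at most $1$ on (5). So the wrong equilibrium in Theorem 1 is no better than the guarantee obtained by ignoring the data. The theorem thus also covers approximate solvers, and models satisfying (a) and (b) whose output converges while their state oscillates.

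The test problems are equivalent to linear equations $Ax+b=0$, so the bound applies to continuous linear solvers as well. With a single product by the transpose, the system $dx/dt=-A^{\mathrm T}(Ax+b)$ solves them all.

Global stability does not in general provide a ball that is invariant for all problems at once. When there is such a ball, Brouwer's theorem gives a linear bound.

**Theorem 2** *Let $k\le n-2$. Suppose that a model is well posed on every test problem, and that a fixed ball $\|s\|\le R$, $R>0$, is forward invariant for all of them. Then the conclusion of Theorem 1 holds.*

*Proof*: For $\mathbf x=[x_1,\dots,x_k]\in\mathbb R^{n\times k}$, let $u_i$ be the $i$th column of $(\mathbf x^{\mathrm T}\mathbf x)^{1/2}$, padded with zeros to lie in $\mathbb R^n$. Put $y_i(\mathbf x)=u_i+e_n$.

For any unit vector $v$ orthogonal to all the $x_i$, there is an orthogonal $A$ with $Ax_i=u_i$ and $Av=-e_n$. Since $k+1<n$, we may take $\det A=1$. Thus the responses $y_i(\mathbf x)$ are those of a test problem with solution $v$, and also those of one with solution $-v$.

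Since $\|y_i(\mathbf x)\|\le\|x_i\|+1$, we can choose $R_1,\dots,R_k$ successively so that $\|\xi_i\|\le R_i$ whenever $\|s\|\le R$ and $\|x_j\|\le R_j$ for $j<i$. Let $r$ be the projection onto $\|s\|\le R$. By Brouwer's theorem, the map

$$(s,\mathbf x)\mapsto\Big(r\big(s+\Phi(s,y(\mathbf x))\big),\ \big(\xi_i(s,y_1(\mathbf x),\dots,y_{i-1}(\mathbf x))\big)_{i=1}^k\Big)$$

has a fixed point. There $\Phi=\lambda s$ with $\lambda\ge0$, and $\lambda=0$ unless $\|s\|=R$. This value of $\Phi$ occurs on an actual test problem, so invariance forces $\lambda=0$.

Hence $s$ is an equilibrium, with the same output, for two test problems whose solutions are $v$ and $-v$. One of the two errors is at least $1$. $\square$

The model (3) needs no knowledge of the constants of the problem. For differentiable models with this feature, no finite number of copies is enough. Let $\mathcal N$ be the class of problems with $G=F+c$ in which $F$ is a $C^\infty$ diffeomorphism equal to the identity outside a compact set. Each such $F$ is bi-Lipschitz, so (2) holds.

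**Theorem 3** *Let $n\ge3$. No model whose maps $\xi_i$ and $\Phi$ are $C^1$ solves every problem in $\mathcal N$ exponentially, whatever the values of $k$ and $m$.*

*Proof*: Suppose that such a model exists. For each problem in $\mathcal N$, its equilibrium is unique and has a Hurwitz Jacobian. Let $s^0$ and $x_i^0$ be the equilibrium and its evaluation points for $F(x)=x$. Put $\mathcal I=\{i:x_i^0=0\}$.

Feed the model the responses $y_i=x_i+\eta_i$ for $i\in\mathcal I$, and $y_i=x_i$ otherwise. This defines a vector field $f(s,\eta)$ and points $\mathbf x(s,\eta)=(x_i)_{i\in\mathcal I}$. All derivatives below are taken at $(s^0,0)$. The implicit function theorem gives equilibria $s(\eta)$ for small $\eta$, with

$$\mathbf x(s(\eta),\eta)=S\eta+o(\|\eta\|),\qquad S=\mathbf x_\eta-\mathbf x_sf_s^{-1}f_\eta.$$

Put $u_i=(S\eta)_i$ and $v_i=u_i+\eta_i$ for $i\in\mathcal I$, and put $u_0=v_0=\eta_0=0$. Call $\eta$ *consistent* on a set of indices if $u_i=u_j\Leftrightarrow v_i=v_j$ on that set. We need two facts.

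(A) *If $\eta$ is consistent on $\mathcal I$, then $v_i=0$ for some $i\in\mathcal I$.*

Suppose not, and take any point $z$ different from the $u_i$, $i\in\mathcal I$. By moving finitely many points along a path of distinct configurations, we obtain a compactly supported smooth diffeomorphism $h$ with $h(z)=0$ and $h(x)=x+\eta_i$ near each $u_i$. For small $\varepsilon>0$, the state $s(\varepsilon\eta)$ is an equilibrium for $F(x)=\varepsilon h(x/\varepsilon)$, with the prescribed responses. Its output must be $\varepsilon z$. Two choices of $z$ give a contradiction.

(B) *If $\eta$ is consistent on $\mathcal I\cup\{0\}$, then $\eta=0$.*

In this case we can take $h(x)=x+\eta_i$ near $u_i$ for all $i\in\mathcal I\cup\{0\}$. Both $s^0$ and $s(\varepsilon\eta)$ are then equilibria for $F(x)=\varepsilon h(x/\varepsilon)$. They coincide, and so do their evaluation points and responses. Hence $\eta=0$.

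For $A\in SO(n)$, choose a path of rotations $A_r$ so that $F(x)=A_{\|x\|}x$ belongs to $\mathcal N$, equals $Ax$ near $0$, and is the identity near every nonzero $x_i^0$. The equilibrium is still $s^0$. Let $\Delta$ apply $A-I$ to each component indexed by $\mathcal I$. The Jacobian at $s^0$ is

$$L_A=f_s+f_\eta(I-\Delta\mathbf x_\eta)^{-1}\Delta\mathbf x_s.$$

Here $I-\Delta\mathbf x_\eta$ is block triangular with identity diagonal, by (4). The matrices $L_A$ and $M_A=I-\Delta S$ are the two Schur complements of

$$\begin{pmatrix}f_s&f_\eta\\-\Delta\mathbf x_s&I-\Delta\mathbf x_\eta\end{pmatrix}.$$

Let $A$ run through the covering $S^3\to SO(3)\subset SO(n)$. Any resulting family of invertible matrices, normalized at $A=I$, has a class in $\pi_3(GL_\infty(\mathbb R))=\mathbb Z$. This class is additive over products and over the diagonal blocks of block triangular matrices. The class $[A]$ is nonzero. Since $L_A$ is Hurwitz, it deforms linearly to $-I$ through invertible matrices. The two Schur factorizations therefore give

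$$[M_A]=[L_A]=0.\tag{12}$$

We now compute this class in another way, using $(M_A\eta)_i=v_i-Au_i$. For a partition $\Gamma$ of $\mathcal I\cup\{0\}$, let $\mathcal E_\Gamma$ be the space of $\eta$ that are constant on its blocks. Call $\Gamma$ *admissible* if $u$ is constant on its blocks for every $\eta\in\mathcal E_\Gamma$. Then $\mathcal E_\Gamma$ is invariant under every $M_A$. The partition into singletons is admissible.

Suppose that $\Gamma$ is admissible and has at least two blocks. A real vector space is not a finite union of proper subspaces. So (B) gives indices $i,j$ in different blocks such that either $u_i=u_j$ throughout $\mathcal E_\Gamma$, or $v_i=v_j$ throughout $\mathcal E_\Gamma$.

Merging these blocks gives an admissible partition $\Gamma'$. Identify $\mathcal E_\Gamma/\mathcal E_{\Gamma'}$ with $\mathbb R^n$ through $\eta_i-\eta_j$. On this quotient, $M_A$ acts as $I$ in the first case and as $A$ in the second.

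While $\{0\}$ is a block, (A) and the same finite-union argument allow us to choose either $i,j\in\mathcal I$, or $j=0$ in the second case. Also, $\mathcal I\ne\emptyset$ by (A). We merge until one block remains. This makes $M_A$ block triangular, with diagonal blocks $I$ and $A$, and $A$ occurs at least once. Thus $[M_A]$ is a positive multiple of $[A]$, contradicting (12). $\square$

Finally, we record three kinds of additional information that remove these obstructions. Parts (a) and (b) are Newton-type models, and (c) is a continuous analogue of the inexact implicit method of He [24].

**Theorem 4** *Let $F$ and $G$ be Lipschitz and satisfy* (2), *and let $x^*$ solve* (1). *Let $L$ be a Lipschitz constant of $H$, and put $\sigma=2\sqrt{\beta\omega}$. Each of the following systems has a globally exponentially stable equilibrium with $x=x^*$.*

(a) *The system $dx/dt=-\nabla H(x)^{-1}E(x)$, if the Jacobian $\nabla H$ exists and is locally Lipschitz.*

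(b) *The same system with $\nabla H$ replaced by its forward-difference matrix with step $0<h\le\sigma^2/(2\sqrt nML)$, if $\nabla H$ is $M$-Lipschitz, $M>0$. This uses $n+1$ copies.*

(c) *The one-copy system $dx/dt=(2/\mu)(z-H(x))$, $dz/dt=-E(x)$, if $H$ is strongly monotone with modulus $\mu$.*

*Proof*: Put $e=x-x^*$. By (2), $\|H(x)-H(x')\|\ge\sigma\|x-x'\|$. In (b), the difference matrix $\hat J$ satisfies

$$\|\hat J-\nabla H\|\le\frac{\sqrt nMh}{2}\le\frac{\sigma^2}{4L}\le\frac\sigma4.$$

Hence $\|\hat J^{-1}\|\le2/\sigma$ and $\|\nabla H\hat J^{-1}-I\|\le\sigma/(2L)$. Inversion extends continuously from the closed set $\{\hat J:\|\hat J^{-1}\|\le2/\sigma\}$ to all matrices, so (b) is a model in the sense of Definition 1. The same bounds hold in (a) with $\hat J=\nabla H$.

For $V=\frac12\|H(x)-H(x^*)\|^2$, Lemma 1 gives

$$\frac{dV}{dt}\le-\|E\|^2-\frac{\sigma^2}{4}\|e\|^2+\frac\sigma2\|e\|\|E\|\le-\frac{3\sigma^2}{16}\|e\|^2.$$

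Since $\sigma^2\|e\|^2\le2V\le L^2\|e\|^2$, this proves (a) and (b).

In (c), put $r=H(x)-z$ and $V=\frac12\|z-H(x^*)\|^2+\frac12\|r\|^2$. Strong monotonicity gives $r^{\mathrm T}\frac{d}{dt}H(x)\le-2\|r\|^2$ for almost all $t$. By Lemma 1,

$$\frac{dV}{dt}\le-\|E\|^2-\beta\omega\|e\|^2+2r^{\mathrm T}E-2\|r\|^2\le-\beta\omega\|e\|^2-\|r\|^2.$$

As $H$ is bi-Lipschitz, the quantities $V$, $\|e\|^2+\|r\|^2$ and $\|e\|^2+\|z-H(x^*)\|^2$ are comparable. This proves (c). $\square$

**Remark 2** For Lipschitz problems satisfying (2), Theorem 4(c) shows that the differentiability and symmetry conditions of [5] can be removed by changing the model. Strong monotonicity of $G+\beta F$ cannot be removed in this way. By Corollary 1, the number of copies must then grow with the dimension.

**Remark 3** For general continuous models solving (5), with $n\ge18$, the least number of copies lies between $\sqrt n/4$ and $n+1$. We do not determine its order. Our lower bounds concern autonomous models that must work from every initial state in $\mathbb R^m$. They do not cover models driven by an external clock, models that may fail from exceptional initial states, or adaptive schemes such as [25] whose gains have no uniform ultimate bound.

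## REFERENCES

1. Noor MA (1988) General variational inequalities. *Appl Math Lett* **1**, 119–122.
2. Liao LZ, Qi HD, Qi LQ (2004) Neurodynamical optimization. *J Global Optim* **28**, 175–195.
3. Xia YS, Wang J (2004) A general projection neural network for solving monotone variational inequalities and related optimization problems. *IEEE Trans Neural Netw* **15**, 318–328.
4. Ou YG, Lin HC (2016) A continuous method model for solving general variational inequality. *Int J Comput Math* **93**, 1899–1920.
5. Xu WJ, Ou YG. Exponential stability of the continuous method model for solving general variational inequality problems.
6. Tran NV (2026) A second-order dynamical system for solving generalized inverse mixed variational inequality problems. arXiv:2601.16043.
7. Tran NV (2026) Third-order dynamical systems for generalized inverse mixed variational inequality problems. arXiv:2602.11817.
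8. Arefizadeh S, Garg K, Nedić A (2026) On fixed-time stability of continuous dynamics for non-monotone variational inequalities. arXiv:2606.21573.
9. Nemirovsky AS (1992) Information-based complexity of linear operator equations. *J Complexity* **8**, 153–175.
10. Brockett RW (1983) Asymptotic stability and feedback stabilization. In: *Differential Geometric Control Theory*, Birkhäuser, Boston, 181–191.
11. Coron JM (1990) A necessary condition for feedback stabilization. *Syst Control Lett* **14**, 227–232.
12. Kvalheim MD (2023) Obstructions to asymptotic stabilization. *SIAM J Control Optim* **61**, 536–542.
13. Kvalheim MD (2025) Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions. Preprint.
14. Krasnosel'skii MA, Zabreiko PP (1984) *Geometrical Methods of Nonlinear Analysis*, Springer, Berlin.
15. Dold A (1974) The fixed point index of fibre-preserving maps. *Invent Math* **25**, 281–297.
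16. Miller H (1985) Stable splittings of Stiefel manifolds. *Topology* **24**, 411–419.
17. Knapp K (1978) Rank and Adams filtration of a Lie group. *Topology* **17**, 41–52.
18. Toda H (1959) $p$-primary components of homotopy groups IV. Compositions and toric constructions. *Mem Coll Sci Univ Kyoto Ser A* **32**, 297–332.
19. Ravenel DC (2004) *Complex Cobordism and Stable Homotopy Groups of Spheres*, 2nd edn, AMS Chelsea, Providence.
20. Mimura M, Nishida G, Toda H (1971) Localization of CW-complexes and its applications. *J Math Soc Japan* **23**, 593–624.
21. Steenrod NE, Epstein DBA (1962) *Cohomology Operations*, Princeton University Press, Princeton.
22. Becker JC, Gottlieb DH (1975) The transfer map and fiber bundles. *Topology* **14**, 1–12.
23. Hartman P (1964) *Ordinary Differential Equations*, Wiley, NY.
24. He BS (1999) Inexact implicit methods for monotone general variational inequalities. *Math Program* **86**, 199–217.
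25. Mårtensson B (1985) The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Syst Control Lett* **6**, 87–91.
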